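# Minimum Size of Exact MILP Reformulations for Convex Mixed-Integer Nonlinear Programming Problems with Algebraic Optimal Values

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer approximation turns a convex mixed-integer nonlinear program over a polytope into a mixed-integer linear program (MILP) that is exact, in the sense that it reproduces the optimal value for every fixed integer assignment. We study the least number of nonzero coefficients of an exact MILP, allowing arbitrary real coefficients and any number of additional continuous and integer variables. For maximizing $x$ subject to $x^2\le y$, $y\in\{1,\dots,N\}$, this number is $(1+o(1))N\ln 2/\ln^2N$. For problems on a box of $N$ integer points whose subproblem values are algebraic of degree at most a fixed $d\ge2$, the worst case is $(1+o(1))N\ln d/\ln N$. Some problems with $O(\ln^2N)$ convex quadratic constraints and integer data need $(1+o(1))N$ coefficients. The lower bounds apply only to exact reformulations, and the upper bounds count each coefficient once, whatever its magnitude.

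**Keywords** MINLP · Outer approximation · Master program · Extended formulation · Lower bound

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60

## 1 Introduction

Convex mixed-integer nonlinear programming problems (MINLPs) are often solved through mixed-integer linear programs (MILPs). The outer approximation (OA) method of Duran and Grossmann [1], developed further in [2,3], rests on the fact that finitely many linearizations give a MILP master program equivalent to the MINLP. Wei and Ali [4] proved that differentiability in the continuous variables suffices for this, and that arbitrary subgradients may then be used.

The master program in [4] reproduces the optimal value of every subproblem, and it uses one linearization point for each of the $N$ discrete assignments. We ask how much smaller a MILP with the same property can be, if it may be constructed in any way at all. We measure size by the number of nonzero coefficients. For the example in [4, Remark 3.1], taken on a larger range, we determine the minimum asymptotically. Written with $p$ binary variables, this gives an explicit problem with one continuous variable and one quadratic constraint whose smallest exact MILP has size
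$$(1+o(1))\frac{2^p}{p^2\ln2}.$$
For integer variables ranging over a box, we also determine the worst case. It is $(1+o(1))N\ln d/\ln N$ when the subproblem values are algebraic of degree at most a fixed $d\ge2$. Without a bound on the degree it is $(1+o(1))N$, even for short quadratically constrained problems.

Hijazi, Bonami and Ouorou [5] gave an example that needs $2^p$ linearizations in the original variables, but their obstruction disappears when continuous variables are added. Ben-Tal and Nemirovski [6] showed that convex quadratic constraints have small *approximate* linear formulations. For exact formulations without additional integer variables, Fiorini, Rothvoß and Tiwary [7] proved a lower bound of order $\sqrt N$ on the number of inequalities for $N$-gons with algebraically independent coordinates, and a slightly weaker one for some non-explicit lattice polygons. Cevallos, Weltge and Zenklusen [8] bounded from below the number of integer variables in small formulations of combinatorial polytopes. Our main example is explicit, has integer data, and places no limit on the number of integer variables.

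Our lower bound uses conjugation of algebraic numbers, a method from the complexity theory of polynomial evaluation [9–11], with a linear independence argument of the kind used in [12]. The matching upper bound is analogous to Lupanov's theorem on Boolean circuits [13]. It stores numbers with little redundancy so that any one of them can be used many times at once, as in codes for private information retrieval [14]. Its combinatorial part adapts the Behrend-type construction of Alon, Moitra and Sudakov [15].

## 2 Preliminaries

A *box* is a set $Y\subset\mathbb Z^p$ that is a product of $p$ finite intervals of integers, each with at least two elements. We put $N:=|Y|$, so that $p\le\log_2N$. Mixed-radix numbering gives an affine function $\iota$ with integer coefficients that maps $Y$ bijectively onto $\{1,\dots,N\}$. For instance, $\iota(y)=y$ on $\{1,\dots,N\}$ and $\iota(y)=1+\sum_i2^{i-1}y_i$ on $\{0,1\}^p$.

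A *MILP over $Y$* is a program
$$\min_w\ c_0+\langle c,w\rangle\quad\text{s.t.}\quad Ew\le e,\quad E'w=e',\quad w=(y,z,u)\in Y\times\mathbb Z^{k}\times\mathbb R^{k'},\tag{1}$$
where $k,k'\ge0$ are arbitrary. Its *coefficients* are the entries of $c_0,c,E,e,E',e'$. They are arbitrary real numbers and are counted by position. Its *size* is the number of nonzero coefficients.

Let $v:Y\to\mathbb R\cup\{+\infty\}$. We say that (1) *represents* $v$ iff, for each $\bar y\in Y$, program (1) with $y$ fixed at $\bar y$ is infeasible when $v(\bar y)=+\infty$ and has an optimal solution of value $v(\bar y)$ otherwise. Among the MILPs representing $v$, let $\operatorname{size}(v)$ be the least size and $\operatorname{irr}(v)$ the least number of irrational coefficients. Clearly $\operatorname{irr}(v)\le\operatorname{size}(v)$.

We use the prime number theorem $\pi(N)\sim N/\ln N$, Mertens' estimate $\sum_{q\le N}(\ln q)/(q-1)=O(\ln N)$ for the sum over primes, and the following three results.

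**Lemma 2.1** (Besicovitch [16]) *Let $q_1,\dots,q_t$ be distinct primes, and let $a_j=b_jq_j$, where the $b_j$ are positive integers divisible by none of these primes. For each integer $d\ge2$, the positive roots $a_1^{1/d},\dots,a_t^{1/d}$ generate a field of degree $d^t$ over $\mathbb Q$.*

**Lemma 2.2** (Dvornicich and Zannier [17]; see [18, Theorem 1.2]) *Let $\mathcal C$ be a smooth, geometrically irreducible projective curve over $\mathbb Q$, and let $\varphi\in\mathbb Q(\mathcal C)$ have degree at least $2$. For each positive integer $j$, choose $P_j\in\varphi^{-1}(j)$. Then there is $c>0$ such that $[\mathbb Q(P_1,\dots,P_N):\mathbb Q]\ge \exp(cN/\ln N)$ for all large $N$.*

**Lemma 2.3** (Kwan, Sauermann and Zhao [19, Theorem 1.3]) *A polygon with $N$ vertices on a circle is a projection of a polytope with at most $24\sqrt N$ facets.*

## 3 Main Results

In this section, we first bound $\operatorname{irr}(v)$ from below and $\operatorname{size}(v)$ from above. We then apply the two bounds to convex MINLPs
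$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad x\in X,\quad y\in Y.\tag{2}$$
Let $v(y)$ be the optimal value of (2) for fixed $y$, with $v(y)=+\infty$ if that subproblem is infeasible. We call $v$ the *value function*, and a MILP representing it an *exact reformulation* of (2).

Our assumptions are those of [4], with $X$ a polytope and $Y$ a box:

(A1) *$X\subset\mathbb R^n$ is a nonempty polytope, $Y\subset\mathbb Z^p$ is a box, and $f,g_1,\dots,g_m:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are convex.*

(A2) *For each $y\in Y$, the functions $f(\cdot,y)$ and $g(\cdot,y)$ are differentiable.*

(A3) *Whenever $v(y)<+\infty$, some $\hat x\in X$ satisfies $g(\hat x,y)<0$.*

By [4, Theorems 3.1 and 3.3] and the subgradient inequality, the master program (MP) of [4, Theorem 3.5] is an exact reformulation of (2).

Our examples come from the following family, where $d\ge2$ and $b\ge0$ are integers:
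$$(P_{d,b})\qquad\min_{x,y}\ -x\quad\text{s.t.}\quad|x|^d-b-\iota(y)\le0,\quad x\in[0,b+N],\quad y\in Y.$$
This problem satisfies (A1)–(A3), and its value function is $v_{d,b}(y)=-(b+\iota(y))^{1/d}$. After repeated constraints are deleted, its master program is
$$\begin{cases}\min\limits_{x,y,\eta}&\eta\\ \text{s.t.}&-x\le\eta,\quad x\in[0,b+N],\quad y\in Y,\\ &d(b+j)^{(d-1)/d}x-\iota(y)\le db+(d-1)j,\quad j=1,\dots,N.\end{cases}\tag{3}$$
Program (3) has at most $N$ irrational coefficients. For $Y=\{1,\dots,N\}$, its size is $3N+O(1)$.

The lower bound starts from the way in which optimal values depend on the coefficients. A polynomial is called *multiaffine* iff it has degree at most one in each variable.

**Lemma 3.1** *Suppose that (1) represents $v$, and let $\theta=(\theta_1,\dots,\theta_K)$ list its irrational coefficients. If $v(y)$ is finite, then there are multiaffine $P,Q\in\mathbb Q[T_1,\dots,T_K]$ with $Q(\theta)\ne0$ and $P(\theta)=v(y)Q(\theta)$.*

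*Proof* Fix $y$, and fix $z$ at its value in an optimal solution. What remains is a linear program in $u$ with optimal value $v(y)$. Write its objective as $\gamma+\langle\tilde c,u\rangle$ and its constraints as $\langle a_i,u\rangle\le\beta_i$ or $\langle a_i,u\rangle=\beta_i$.

The optimal set contains a minimal face of the feasible polyhedron. Such a face is an affine space $\{u:\langle a_i,u\rangle=\beta_i,\ i\in I\}$, where the $a_i$, $i\in I$, may be taken linearly independent [20, Theorem 8.4]. Choose a column set $J$ for which $M:=(a_{ij})_{i\in I,j\in J}$ is square and nonsingular. The point with $u_J=M^{-1}\beta_I$ and all other coordinates zero belongs to the face. Hence
$$v(y)\det M=\big(\gamma+\tilde c_J^TM^{-1}\beta_I\big)\det M=\det\begin{pmatrix}M&-\beta_I\\ \tilde c_J^T&\gamma\end{pmatrix},$$
where $\det M=1$ if $I=\emptyset$.

Replace each $\theta_i$ by an indeterminate $T_i$. Since $y$ and $z$ are integer vectors, the entries of the last matrix become affine functions of $T$ with rational coefficients. Each $T_i$ occurs in at most one entry. Thus both determinants become multiaffine polynomials over $\mathbb Q$. □

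**Theorem 3.1** *Let $\alpha_1,\dots,\alpha_t$ be values of $v$ that are algebraic of degree at most $d$, where $t\ge1$ and $d\ge2$. Then*
$$\operatorname{irr}(v)\ge\frac{\ln\,[\mathbb Q(\alpha_1,\dots,\alpha_t):\mathbb Q]}{\ln(td)}.$$

*Proof* Take a MILP representing $v$, with irrational coefficients $\theta\in\mathbb R^K$. Write $\alpha_j=P_j(\theta)/Q_j(\theta)$ as in Lemma 3.1. Then $F:=\mathbb Q(\alpha_1,\dots,\alpha_t)$ is a subfield of $\mathbb Q(\theta)$.

There are $[F:\mathbb Q]$ embeddings $\sigma:F\to\mathbb C$. Each extends to the finitely generated field $\mathbb Q(\theta)$, because $\mathbb C$ is algebraically closed and has infinite transcendence degree. Fix one extension of each $\sigma$ and put $\theta^\sigma:=(\sigma(\theta_1),\dots,\sigma(\theta_K))$. Then
$$Q_j(\theta^\sigma)\ne0,\qquad P_j(\theta^\sigma)=\sigma(\alpha_j)Q_j(\theta^\sigma).\tag{4}$$

Let $C_j$ be the set of complex roots of the minimal polynomial of $\alpha_j$, and define
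$$\Phi_\sigma:=\prod_{j=1}^t\ \prod_{\beta\in C_j\setminus\{\sigma(\alpha_j)\}}(P_j-\beta Q_j)\in\mathbb C[T_1,\dots,T_K].$$
By (4), one has $\Phi_\sigma(\theta^\tau)\ne0$ if and only if $\tau(\alpha_j)=\sigma(\alpha_j)$ for all $j$, that is, if and only if $\tau=\sigma$ on $F$. The polynomials $\Phi_\sigma$ are therefore linearly independent. Each has degree at most $t(d-1)$ in every variable. Counting dimensions gives
$$[F:\mathbb Q]\le(1+t(d-1))^K\le(td)^K,$$
as required. □

For the square roots of $t$ primes, Theorem 3.1 gives about $t/\log_2t$ irrational coefficients, whereas the obvious formulation uses $t$. We show next that the smaller number is the true one, even when the rational coefficients are counted too.

A *switching system* is a finite list of relations between real variables, each of one of the following types:

(R1) $u=r(y)$, where $r:Y\to\mathbb Q$ is any function;

(R2) $u=\chi(y)u'$, where $\chi:Y\to\{0,1\}$ is any function;

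(R3) $u=c_1u_1+\dots+c_ku_k$, where the $c_i$ are real constants.

The relations may depend on each other cyclically. The *length* of the system is the number of relations. Its *weight* is the total number of terms on the right-hand sides of the relations (R3). The system *computes* $v$ in a variable $\eta$ iff, for every $y$ with $v(y)$ finite, it has a solution and all its solutions satisfy $\eta=v(y)$.

**Lemma 3.2** *If a switching system of length $\ell$ and weight $\omega$ computes $v$, then $\operatorname{size}(v)\le\omega+O(\ell+\ln N)$, with an absolute implied constant.*

*Proof* Each function $r$ in (R1) is a fixed affine function of a function with nonnegative integer values. List these integer-valued functions, the functions $\chi$ in (R2), and the indicator of $\{y:v(y)=+\infty\}$ as $e_1,\dots,e_k$, where $k\le\ell+1$. Choose an integer $H\ge2$ exceeding all their values. Put $\Omega:=H^k$, $h:=\lceil\log_2N\rceil$ and
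$$W(y):=\sum_{i=1}^ke_i(y)H^{i-1},\qquad Z:=\sum_{y\in Y}W(y)\,\Omega^{\iota(y)-1}.$$
Thus $Z$ is a constant whose digits in base $\Omega$ are the numbers $W(y)$. We pad it with zeros to $2^h$ digits.

Introduce binary variables $z_0,\dots,z_{h-1}$ with $\iota(y)-1=\sum_j2^jz_j$. Introduce integer variables subject to $Z_h=Z$ and, for $0\le j<h$,
$$\begin{gathered}Z_{j+1}=Z_j'+\Omega^{2^j}Z_j'',\qquad 0\le Z_j'\le\Omega^{2^j}-1,\\ |Z_j-Z_j'|\le Zz_j,\qquad|Z_j-Z_j''|\le Z(1-z_j).\end{gathered}$$
For each $y$ these constraints have a unique solution. In it, $Z_j$ consists of the lower half of the digits of $Z_{j+1}$ if $z_j=0$, and of the upper half if $z_j=1$. Hence $Z_0=W(y)$.

Next introduce integer variables $\hat e_i\in[0,H-1]$ with $Z_0=\sum_iH^{i-1}\hat e_i$. This forces $\hat e_i=e_i(y)$. Require the variable holding the indicator of $v(y)=+\infty$ to be zero. The constraints so far have size $O(\ell+\ln N)$.

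Each relation (R1) is now a linear equation of size $O(1)$. The relations (R3) are linear equations of total size at most $\omega+\ell$. For (R2), choose one solution of the system for each $y$ with $v(y)$ finite, and let $U$ bound the absolute values of all coordinates of these solutions. If $\hat e$ is the variable holding $\chi(y)$, replace $u=\chi(y)u'$ by
$$|u|\le U\hat e,\qquad|u-u'|\le U(1-\hat e).$$
These inequalities imply (R2), and the chosen solutions satisfy them. With objective $\eta$, the resulting MILP represents $v$. □

**Lemma 3.3** *Let $c_1,\dots,c_R\in\mathbb R$ and $l:Y\to\{1,\dots,R\}$. There is a switching system of length $O(\sqrt R)$ and weight $R+O(\sqrt R)$ that has a unique solution for each $y$ and each value of $u'$, and this solution satisfies $u=c_{l(y)}u'$.*

*Proof* Place the constants in a $k\times k$ array $(c_{ij})$, where $k:=\lceil\sqrt R\rceil$, and fill the empty places with zeros. Let $\chi_i(y)$ and $\chi_j'(y)$ indicate whether the place of $c_{l(y)}$ is in row $i$ and in column $j$, respectively. The relations
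$$u_i=\chi_i(y)u',\qquad w_j=\sum_ic_{ij}u_i,\qquad w_j'=\chi_j'(y)w_j,\qquad u=\sum_jw_j'$$
have the required property, with length $3k+1$ and weight $k^2+k$. □

Taking $u'=1$ in Lemma 3.3 and applying Lemma 3.2, we get
$$\operatorname{size}(v)\le N+O(\sqrt N)\quad\text{for every }v:Y\to\mathbb R\cup\{+\infty\}.\tag{5}$$

To improve (5), we will replace a group of algebraic numbers by one primitive element $\beta$ of the field they generate. Recovering a member of the group takes many multiplications by $\beta$, whereas one coefficient of a MILP performs only one multiplication. The following lemma allows different primitive elements to share these multiplications.

**Lemma 3.4** *For each $\delta\in\,]0,1[$ there is a positive integer $\lambda$ such that the following holds for all large $D$. With $G:=\{-\lambda,\dots,\lambda\}^D$, there are a set $S\subset G$ and sets $A_s\subset G$, $s\in S$, such that $|S|\ge(1-\delta)|G|$, $|A_s|\ge|G|^{1-\delta}$ and*
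$$s+a-a'\in G\setminus S\quad\text{for all }s\in S\text{ and all distinct }a,a'\in A_s.\tag{6}$$

*Proof* Choose integers $\lambda>h\ge1$ such that
$$\rho:=\frac{2(\lambda-h)+1}{2\lambda+1}\quad\text{satisfies}\quad\rho\ln(h+1)>(1-\delta)\ln(2\lambda+1).\tag{7}$$
For example, take $h=\lfloor\lambda/\ln\lambda\rfloor$ with $\lambda$ large. Let $\mu$ be the mean of the squared Euclidean norm $\|s\|^2$ over $G$. Put $\tau:=D^{2/3}$, $I(s):=\{i:|s_i|\le\lambda-h\}$ and
$$S:=\big\{s\in G:\ \big|\|s\|^2-\mu\big|\le\tau,\ \ |I(s)|\ge\rho D-\tau\big\}.$$
For $s$ uniformly distributed in $G$, both $\|s\|^2$ and $|I(s)|$ have variance $O(D)$, and $|I(s)|$ has mean $\rho D$. Chebyshev's inequality gives $|S|=(1-O(D^{-1/3}))|G|$.

Fix $s\in S$. At least $(h+1)^{\rho D-\tau}$ vectors $a\in\{0,\dots,h\}^D$ are supported on $I(s)$. On these vectors, $\langle s,a\rangle$ takes at most $2\lambda hD+1$ values. Take a largest class on which it is constant, and let $A_s$ be a maximal subset of that class with pairwise Hamming distances greater than $2\tau$.

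A Hamming ball of radius $2\tau$ in $\{0,\dots,h\}^D$ has at most $(D(h+1))^{2\tau}=\exp(o(D))$ points. By maximality,
$$\ln|A_s|\ge\rho D\ln(h+1)-o(D)$$
uniformly in $s$. Together with (7), this gives $|A_s|\ge|G|^{1-\delta}$ for large $D$.

Let $a,a'\in A_s$ be distinct. The vector $a-a'$ is supported on $I(s)$ and has entries in $[-h,h]$, so $s+a-a'\in G$. Since $\langle s,a-a'\rangle=0$, one has
$$\|s+a-a'\|^2=\|s\|^2+\|a-a'\|^2>(\mu-\tau)+2\tau=\mu+\tau.$$
This proves (6). □

**Theorem 3.2** *Fix $d\ge2$ and $\varepsilon>0$, and let $t$ be sufficiently large in terms of $d$ and $\varepsilon$. Let $\alpha_1,\dots,\alpha_t$ be real algebraic numbers of degree at most $d$, and suppose that every finite value of $v$ lies in one of the fields $\mathbb Q(\alpha_j)$. Then $v$ is computed by a switching system of weight at most $(1+\varepsilon)\,t\ln d/\ln t$ and length $O(t/\ln^2t)$. The implied constant depends only on $d$ and $\varepsilon$.*

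*Proof* Choose $\delta\in\,]0,1[$ with $(1-\delta)^{-2}<1+\varepsilon$, and take $\lambda$ from Lemma 3.4. Let $D$ be the largest integer with
$$\Gamma:=(2\lambda+1)^D\le t/\ln^3t.$$
Then $\Gamma=\Theta(t/\ln^3t)$ and $D=O(\ln t)$. Take $G$, $S$ and $A_s$ from Lemma 3.4, so that $|G|=\Gamma$, and fix a linear order on $G$.

*Step 1: grouping the values.* Put $k:=\lfloor(1-\delta)\ln\Gamma/\ln d\rfloor$, and divide the $\alpha_j$ into $\lceil t/k\rceil$ groups of at most $k$ numbers. Each group generates a real field of degree at most $d^k\le\Gamma^{1-\delta}$. Choose a primitive element of each of these fields.

Put $R:=\big\lceil\lceil t/k\rceil/|S|\big\rceil$, and label the primitive elements as $\beta_{l,s}$ with $1\le l\le R$ and $s\in S$. Set $\beta_{l,s}:=0$ for unused labels and for all $s\in G\setminus S$. We have
$$R\Gamma\le\frac{t/k+1}{1-\delta}+\Gamma=\frac{1+o(1)}{(1-\delta)^2}\cdot\frac{t\ln d}{\ln t}.\tag{8}$$
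In particular, $R=O(\ln^2t)$.

For each $y$ with $v(y)$ finite, choose $l=l(y)$ and $s=s(y)\in S$ with $v(y)\in\mathbb Q(\beta_{l,s})$. Write $A_s=\{a_1<\dots<a_M\}$. Since $M\ge\Gamma^{1-\delta}$ is at least the degree of $\beta_{l,s}$, there are rational numbers $r_{a_i}(y)$ with
$$v(y)=\sum_{i=1}^Mr_{a_i}(y)\,\beta_{l,s}^{\,M-i}.\tag{9}$$
Put $r_a(y):=0$ for $a\in G\setminus A_s$, and let $\chi_a(y)$ be the indicator of $a\in A_{s(y)}$. Where $v(y)=+\infty$, define all these functions arbitrarily.

*Step 2: simultaneous multiplication.* Let $\Lambda:=\{1,\dots,2\lambda+1\}^D$, and write $\nu^s:=\prod_i\nu_i^{s_i}$. The square matrix $(\nu^s)_{s\in G,\nu\in\Lambda}$ is the $D$-th Kronecker power of a Vandermonde matrix with rescaled columns, so it is nonsingular. Hence there are real numbers $c_{l,\nu}$ with
$$\sum_{\nu\in\Lambda}c_{l,\nu}\,\nu^s=\beta_{l,s}\quad\text{for all }s\in G,\ 1\le l\le R.\tag{10}$$

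Consider the following equations, for $\nu\in\Lambda$ and $a'\in G$:
$$u_\nu=\sum_{a\in G}\nu^a\xi_a,\qquad w_\nu=c_{l(y),\nu}\,\nu^{s(y)}u_\nu,\qquad\zeta_{a'}=\sum_{\nu\in\Lambda}\nu^{-a'}w_\nu.\tag{11}$$
Write $l=l(y)$ and $s=s(y)$, and suppose that $\xi_a=0$ for all $a\notin A_s$. By (6) and (10),
$$\zeta_{a'}=\sum_{a\in A_s}\xi_a\sum_{\nu\in\Lambda}c_{l,\nu}\,\nu^{s+a-a'}=\sum_{a\in A_s}\beta_{l,s+a-a'}\,\xi_a=\beta_{l,s}\,\xi_{a'}\quad\text{for all }a'\in A_s.\tag{12}$$

*Step 3: Horner's rule.* Append a last element $\infty$ to $G$, and let $a^+$ denote the successor of $a$. Introduce variables $h_a$, $a\in G\cup\{\infty\}$, put $\eta:=h_\infty$, and add the equations
$$h_{\min G}=0,\qquad\xi_a=\chi_a(y)h_a,\qquad h_{a^+}=(1-\chi_a(y))h_a+\chi_a(y)\zeta_a+r_a(y)\quad(a\in G).\tag{13}$$
In any solution of (11) and (13), the vector $\xi$ vanishes outside $A_s$. Thus (12) applies and gives
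$$h_{a^+}=\begin{cases}\beta_{l,s}h_a+r_a(y),&a\in A_s,\\ h_a,&a\notin A_s.\end{cases}\tag{14}$$
By (9), it follows that $\eta=v(y)$.

A solution also exists. Define $h$ by (14), starting from $0$. Put $\xi_a:=\chi_a(y)h_a$, and define $u,w,\zeta$ by (11). Then (12) shows that (13) holds.

*Step 4: length and weight.* The first and third maps in (11) are $D$-th Kronecker powers of fixed square matrices of order $2\lambda+1$. Applying such a matrix along one coordinate at a time expresses each map by $D\Gamma$ relations (R3), with $2\lambda+1$ terms each.

For each $\nu$, multiplication by $\nu^{s(y)}$ takes $D$ applications of Lemma 3.3, each with $2\lambda+1$ constants. Multiplication by $c_{l(y),\nu}$ takes one application with $R$ constants. Since $\sqrt R=O(\ln t)$, these together have length $O(\ln t)$ and weight $R+O(\ln t)$. Finally, (13) is expressed by relations (R1)–(R3) of total length and weight $O(\Gamma)$. The auxiliary variables introduced here are determined by the others and impose no further restrictions.

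The whole system has length $O(\Gamma\ln t)=O(t/\ln^2t)$ and weight $R\Gamma+O(t/\ln^2t)$. The assertion follows from (8) and the choice of $\delta$. □

We now combine the two bounds. In the next theorems, asymptotic statements refer to $N\to\infty$ and are uniform over all boxes with $N$ points.

**Theorem 3.3** *Fix $d\ge2$. Then both $\operatorname{size}(v_{d,0})$ and $\operatorname{irr}(v_{d,0})$ are equal to*
$$(1+o(1))\frac{N\ln d}{\ln^2N}.$$
*In particular, the smallest exact reformulation of*
$$\min\Big\{-x:\ x^2\le1+\sum_{i=1}^p2^{i-1}y_i,\ \ x\in[0,2^p],\ \ y\in\{0,1\}^p\Big\}$$
*has size $(1+o(1))\,2^p/(p^2\ln2)$.*

*Proof* Let $t:=\pi(N)$, so that $t/\ln t\sim N/\ln^2N$. The values of $v_{d,0}$ include $-q^{1/d}$ for every prime $q\le N$. By Lemma 2.1 and Theorem 3.1,
$$\operatorname{irr}(v_{d,0})\ge\frac{t\ln d}{\ln(td)}=(1+o(1))\frac{N\ln d}{\ln^2N}.$$

For the upper bound, factor
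$$\iota(y)=q_0(y)\prod_{q\le\sqrt N}q^{\,d\,a_q(y)+e_q(y)},\qquad0\le e_q(y)<d,$$
where the product is over primes and $q_0(y)$ is $1$ or a prime exceeding $\sqrt N$. Then
$$v_{d,0}(y)=\tilde v(y)\prod_{q\le\sqrt N}q^{e_q(y)/d},$$
where $\tilde v(y)$ is a rational multiple of $q_0(y)^{1/d}$. Theorem 3.2 applies to $\tilde v$, with the $\alpha_j$ equal to the $d$-th roots of the $t$ primes up to $N$.

Each remaining factor is one of $d$ constants. By Lemma 3.3, multiplying by all of them adds $O(\sqrt N)$ to the length and the weight. Lemma 3.2 now gives, for each $\varepsilon>0$,
$$\operatorname{size}(v_{d,0})\le(1+\varepsilon)\frac{t\ln d}{\ln t}+O\Big(\frac t{\ln^2t}+\sqrt N\Big).$$
Since $\varepsilon$ is arbitrary and $\operatorname{irr}\le\operatorname{size}$, the result follows. □

*Remark 3.1* The example in [4, Remark 3.1] minimizes $x_2$ subject to $x_1^2+x_2^2+|y|\le2$. Replace the right-hand side by $N$, and take $X=[-1,1]\times[-N,N]$ and $Y=\{1-N,\dots,N-1\}$. The subproblem values are then $-\sqrt1,\dots,-\sqrt N$. The preceding proof uses only the set of values and the estimate $\ln|Y|=O(\ln N)$. Hence the smallest exact reformulation of this partially differentiable problem also has size $(1+o(1))N\ln2/\ln^2N$.

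The following theorem determines the worst case, with and without a bound on the algebraic degree.

**Theorem 3.4** *For each $N\ge3$ there is a positive integer $b=b(N)$ with $O(\ln^2N)$ binary digits such that the following statements hold.*

(i) *Fix $d\ge2$. If all finite values of $v$ are algebraic of degree at most $d$, then*
$$\operatorname{size}(v)\le(1+o(1))\frac{N\ln d}{\ln N}.$$
*Both $\operatorname{size}(v_{d,b})$ and $\operatorname{irr}(v_{d,b})$ are equal to $(1+o(1))N\ln d/\ln N$.*

(ii) *Let $n:=\lceil\ln^2N\rceil$, and let $v$ be the value function of*
$$\begin{cases}\min\limits_{x,y}&-x_n\\ \text{s.t.}&x_1^2\le b+\iota(y),\qquad x_{i+1}^2\le x_i\quad(1\le i<n),\\ &x\in[0,b+N]^n,\quad y\in Y.\end{cases}\tag{15}$$
*Then (15) satisfies* (A1)–(A3)*, and both $\operatorname{size}(v)$ and $\operatorname{irr}(v)$ are equal to $(1+o(1))N$.*

*Proof* Call an integer *good* iff some prime $q>N$ divides it exactly once. Put $W:=N^{\lceil\ln N\rceil}$. An integer in $]W,2W]$ that is not good is either divisible by $q^2$ for a prime $q>N$, or has all its prime factors at most $N$.

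There are at most $\sum_{q>N}2W/q^2\le2W/N$ integers of the first kind. The product of those of the second kind divides $(2W)!$, in which a prime $q$ has exponent at most $2W/(q-1)$. The logarithm of this product is therefore at most
$$2W\sum_{q\le N}\frac{\ln q}{q-1}=O(W\ln N).$$
Each factor has logarithm greater than $\ln W\ge\ln^2N$, so there are $O(W/\ln N)$ integers of the second kind.

Divide $]W,2W]$ into $W/N$ blocks of $N$ consecutive integers. Some block $\{b+1,\dots,b+N\}$ contains $t=N-O(N/\ln N)$ good integers. Since $b<2W$, it has $O(\ln^2N)$ binary digits.

A prime exceeding $N$ divides at most one member of the block. Thus Lemma 2.1 applies to the good integers, and Theorem 3.1 gives
$$\operatorname{irr}(v_{d,b})\ge\Big(1-O\Big(\frac1{\ln N}\Big)\Big)\frac{N\ln d}{\ln N+\ln d}\quad\text{uniformly in }d\ge2.\tag{16}$$

For fixed $d$, this is the lower bound in (i). The upper bound follows from Theorem 3.2 and Lemma 3.2, with $\alpha_1,\dots,\alpha_N$ equal to the finite values of $v$, padded with zeros.

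Problem (15) satisfies (A1) and (A2), and $\hat x=(\frac12,\dots,\frac12)$ verifies (A3). Its value function is $v_{d,b}$ with $d=2^n$. Since $\ln N=o(\ln d)$, inequality (16) gives $\operatorname{irr}(v)\ge(1-o(1))N$. Together with (5), this proves (ii). □

*Remark 3.2* Suppose that $f$ and $g$ are polynomials with rational coefficients and that $X$ is a rational polytope. By quantifier elimination, the hypothesis of Theorem 3.4(i) then holds with $d$ depending only on $n$, $m$, the degrees and the number of inequalities defining $X$. For such a fixed format, the order $N$ of the master program can always be reduced by a factor of order $\ln N$, and in general by no more. In contrast, take $d=2^{\lceil\ln^2N\rceil}$ and $b=b(N)$. Then the master program (3) has asymptotically the fewest irrational coefficients of any exact reformulation. For $Y=\{1,\dots,N\}$, its size is within a factor $3+o(1)$ of the minimum.

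Nearly linear lower bounds are not confined to radicals.

**Corollary 3.1** *Let $F\in\mathbb Q[y,u]$ be irreducible over $\mathbb C$ and of degree $d\ge2$ in $u$. Suppose that $v:\{1,2,\dots\}\to\mathbb R$ satisfies $F(y,v(y))=0$, and let $v_N$ be its restriction to $\{1,\dots,N\}$. Then there is $c>0$ such that, for all large $N$,*
$$\frac{cN}{\ln^2N}\le\operatorname{irr}(v_N)\le\operatorname{size}(v_N)\le(1+o(1))\frac{N\ln d}{\ln N}.$$

*Proof* By irreducibility, $F(j,\cdot)$ is never the zero polynomial. Each $v(j)$ therefore has degree at most $d$, and Theorem 3.4(i) gives the upper bound.

Apply Lemma 2.2 to the smooth projective model of the curve $F=0$, with $\varphi=y$. For all but finitely many $j$, the point $(j,v(j))$ is nonsingular and defines a point $P_j$ with $\mathbb Q(P_j)=\mathbb Q(v(j))$. Choose the remaining $P_j$ arbitrarily, which affects the degree of the compositum by at most a bounded factor. It follows that $\ln[\mathbb Q(v(1),\dots,v(N)):\mathbb Q]\ge c'N/\ln N$ for some $c'>0$ and all large $N$. Theorem 3.1 gives the lower bound. □

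The last theorem treats two more generous requirements. In the first, only optimal integer assignments have to be preserved. In the second, equations and continuous variables are not counted.

**Theorem 3.5** (i) *Suppose that a MILP over $Y$ has the following property: for every rational $\kappa$, after $\kappa\iota(y)$ is added to its objective and to that of $(P_{d,b})$, the two problems have optimal solutions with the same $y$. Then the MILP has at least $\operatorname{irr}(v_{d,b})-1$ irrational coefficients.*

(ii) *If an exact reformulation of $(P_{2,0})$ has $s$ inequalities and $k$ additional integer variables, then*
$$s+k\ge\big(2\sqrt{\ln2}-o(1)\big)\frac{\sqrt N}{\ln N},$$
*whatever the numbers of equations and continuous variables. For $N\ge3$, there is one with $s\le24\sqrt N$ and $k=0$.*

*Proof* (i) Put $v_j:=-(b+j)^{1/d}$ and $\gamma_j:=v_j-v_{j+1}$ for $1\le j<N$, with $\gamma_0:=+\infty$ and $\gamma_N:=-\infty$. By strict convexity, the $\gamma_j$ are strictly decreasing. For $\kappa\in\,]\gamma_j,\gamma_{j-1}[$, the index $j$ is the unique minimizer of $v_i+\kappa i$ over $1\le i\le N$.

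Each of these intervals contains a rational number. So the MILP with $\iota(y)$ fixed at $j$ attains a finite optimal value $\phi_j$. For $j<N$, the hypothesis gives $\phi_j-\phi_{j+1}\le\kappa$ for all rational $\kappa\in\,]\gamma_j,\gamma_{j-1}[$, and $\phi_j-\phi_{j+1}\ge\kappa$ for all rational $\kappa\in\,]\gamma_{j+1},\gamma_j[$. Hence $\phi_j-\phi_{j+1}=\gamma_j$, and $\phi_j-v_j$ does not depend on $j$. Changing the single coefficient $c_0$ produces a MILP representing $v_{d,b}$.

(ii) Write the reformulation as (1). The map $w\mapsto(y,z,c_0+\langle c,w\rangle,e-Ew)$ sends the real solutions of $E'w=e'$ onto an affine subspace $\mathcal A\subset\mathbb R^{M}$, where $M:=p+k+1+s$. The program
$$\min\{\eta:\ (y,z,\eta,\xi)\in\mathcal A,\ \xi\ge0,\ y\in Y,\ z\in\mathbb Z^k\}$$
also represents $v_{2,0}$. Describe $\mathcal A$ by $r$ independent equations in reduced row echelon form. At most $r(M+1-r)\le(M+1)^2/4$ of their coefficients are irrational. Hence $s+k\ge2\sqrt{\operatorname{irr}(v_{2,0})}-p-2$, and the lower bound follows from Theorem 3.3 and $p\le\log_2N$.

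For the upper bound, let $\Pi:=\operatorname{conv}\{(j,\sqrt j):1\le j\le N\}$. The projective map
$$(a,x)\mapsto\Big(\frac{2x}{1+a},\frac{1-a}{1+a}\Big)$$
has a positive denominator on $\Pi$ and sends its vertices to the unit circle. It changes the slack matrix of the polygon only by positive row and column scalings. By Yannakakis' theorem [21], the least number of facets of a polytope projecting onto a polygon is the nonnegative rank of this matrix, so that number is unchanged. By Lemma 2.3, $\Pi$ has a linear description with additional continuous variables and at most $24\sqrt N$ inequalities. Minimizing $-x$ subject to $(\iota(y),x)\in\Pi$ represents $v_{2,0}$. □

*Remark 3.3* Some requirement on all assignments, or on a family of objectives, is needed for any such lower bound. If only the optimal value $v^*$ of (2) had to be preserved, then $\min\{\eta:\eta\ge v^*\}$ would suffice. Our results therefore do not bound the number of OA iterations for a single objective. Exactness is also essential. By Lemma 3.2, every rational-valued function on $Y$ has a representation of size $O(\ln N)$, so any value function can be approximated arbitrarily well at that size. Finally, Lemma 3.2 uses very large integers. The constructions based on it show that the lower bounds are sharp and are not intended for computation.

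## 4 Conclusions

We have determined how far the OA master program on a box of $N$ integer points can be shortened if the optimal value of every subproblem is to be preserved exactly. For a single explicit quadratic constraint, the least number of nonzero real coefficients is asymptotic to $N\ln2/\ln^2N$, which is exponential in the length of the problem. When the subproblem values have algebraic degree at most a fixed $d\ge2$, the worst case is asymptotic to $N\ln d/\ln N$. Without a bound on the degree, there are problems for which the master program of [4] is optimal up to a constant factor, even against MILPs with arbitrarily many additional continuous and integer variables. When only inequalities and integer variables are counted, the bounds in Theorem 3.5(ii) still differ by a factor of order $\ln N$.
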